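# Using Heavy-Tailed Weights to Aggregate State-Action Pairs for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the $Q$-values of stored state-action pairs should be averaged when an expert supplies Lipschitz bounds on rewards and dynamics. For resolution $\epsilon$ and effective horizon $H$, the usual analysis bounds the loss of the greedy policy by $O(\epsilon H^2)$ for any local weights. We show that the true loss depends on the tails of the weights. In Euclidean space, weights built from a Student distribution of infinite variance give loss $O(\epsilon H)$, which is optimal. They work for any covering set of stored states and any training distribution. On the planar grid, nearest-neighbour weights have worst-case loss $\Theta(\epsilon H^2)$, bilinear interpolation has $\Theta(\epsilon H^{3/2})$, and every weighting with bounded second moment misses the optimum by a power of $H$.

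**Keywords:** Reinforcement Learning, State Aggregation

## 1 Introduction

A reinforcement learner in a continuous state space has to store a few $Q$-values and predict the others. Goetschalckx, Ramon, Blockeel and Bruynooghe [3] use expert knowledge to decide what to store. The expert bounds how fast two episodes can diverge, which yields a distance between state-action pairs. Their algorithm SAGA keeps enough *centers* to cover the space at resolution $\epsilon$.

With $H=1/(1-\gamma)$, they show that the learned values are accurate to $2\epsilon H$. Their Theorem 3 states the same bound for the greedy policy. As future work they propose a weighted variant, which predicts by averaging over centers.

We ask: **which weights give the greedy policy a loss of order $\epsilon H$?** One might expect the most local weights to be best. The worst-case losses for deterministic domains on the planar grid say otherwise.

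| Weights | Loss | Result |
|---|---|---|
| nearest center | $\Theta(\epsilon H^2)$ | Theorem 2 |
| bilinear interpolation | $\Theta(\epsilon H^{3/2})$ | Theorem 3 |
| any with second moment at most $\sigma^2$ | $\Omega_\sigma(\epsilon H^{1+\eta(\sigma)})$, $\eta(\sigma)>0$ | Theorem 4 |
| Student, with tail index in $(1,2)$ | $O(\epsilon H)$ | Theorem 1 |

The first row shows that the policy bound of [3] does not hold for arbitrary training distributions. The last row restores its order for the weighted variant, in every dimension and also for stochastic dynamics. The third row shows that heavy tails are necessary for this.

The mechanism is geometric. Rounding to centers moves two simulated episodes sideways, and sideways moves increase Euclidean distance. Over many backups this can make the learned $Q$-function much steeper than the true one. Occasional long jumps cancel the effect, because they allow distant episodes to be merged.

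Section 2 gives background and related work. Section 3 constructs the weights, proves the loss bound and describes the algorithm. Section 4 builds the domains on which other weights fail. Section 5 concludes.

## 2 Background and Related Work

### 2.1 Background

Let $\langle S,A,R,T,\gamma\rangle$ be a Markov Decision Process (MDP) with Borel state space $S\subseteq\mathbb R^d$ and finitely many actions. The bounded reward $R(s')$ is received on arrival in $s'$, and $r(s,a)$ is its expectation under $s'\sim T(s,a,\cdot)$. All functions and kernels are Borel. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. The Bellman operator is

$$(\mathcal TQ)(s,a)=r(s,a)+\gamma\,\mathbb E\max_{a'}Q(s',a'),$$

with fixed point $Q^*$. The *loss* of a policy $\pi:S\to A$ is $\sup_s(V^*(s)-V^\pi(s))$.

**Lemma 1 (Williams and Baird [21]).** *A policy that is greedy for a bounded function $Q$ has loss at most $2H\|Q-\mathcal TQ\|$.*

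*Proof.* Put $\delta=\|Q-\mathcal TQ\|$. The evaluation operator of the greedy policy $\pi$ agrees with $\mathcal T$ at $Q$, and both are $\gamma$-contractions. Hence $\|Q-Q^*\|$ and $\|Q-Q^\pi\|$ are at most $H\delta$. So $V^*(s)\le Q(s,\pi(s))+H\delta\le V^\pi(s)+2H\delta$. $\square$

A function $g$ has *modulus* $F$ if $|g(x)-g(y)|\le F(|x-y|)$ for all $x\ne y$. A function $Q$ has modulus $F$ if every $Q(\cdot,a)$ does. In that case $\max_aQ(\cdot,a)$ also does.

### 2.2 Related Work

Predicting by fixed convex weights goes back to soft state aggregation [17], Gordon's averagers [4] and interpolation-based $Q$-learning [18]. For Lipschitz problems, a contraction argument gives value error $O(\epsilon H)$; see [15] and, recently, [20]. Passing to the greedy policy costs another factor $H$. Kara, Saldi and Yüksel [6] prove a policy bound of order $\epsilon H^2$ for quantized $Q$-learning under the Lipschitz assumptions used here. We show that this order is tight for quantization, and that a change of weights improves it by a factor $H$.

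Other ways to save this factor are known. Van Roy [19] exhibits the quadratic loss for aggregation by similar values. He removes a factor $H$ from an averaged loss by training on an invariant distribution of the greedy policy. Petrik and Subramanian [12] use robust backups, and Scherrer and Lesner [13] use non-stationary policies. Closest to our argument, Pazis and Parr [11] predict with a nonlinear Lipschitz envelope and bound the Bellman residual. We keep the ordinary backup, a linear predictor, a stationary greedy policy and an arbitrary training distribution.

Power-law weights go back to Shepard [16], and the error of one application of such an operator is studied in [14]. Lee and Naor [9] construct linear extension operators that enlarge Lipschitz constants by a bounded factor. Dynamic programming applies the operator repeatedly, so we need a modulus that is not multiplied by any such factor.

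For this we borrow reflection coupling [10] and its combination with a concave distance, as developed by Eberle [1] and Eberle and Majka [2]. That heavy-tailed smoothing can preserve a modulus against a steepening force is an idea of Kiselev, Nazarov and Volberg [8] in fluid dynamics.

## 3 Theory and Algorithm

We first state what the expert must supply. We then construct the weights and show that they preserve a modulus comparable to the distance itself. The loss bound follows from this.

### 3.1 Needed Domain Knowledge

The expert supplies constants $G>0$ and $L\ge0$ with $\gamma L<1$. For all states $s,x$ and every action $a$,

$$|r(s,a)-r(x,a)|\le G|s-x|,\tag{1}$$

and the successors $s'$ of $(s,a)$ and $x'$ of $(x,a)$ can be coupled so that

$$\mathbb E|s'-x'|\le L|s-x|.\tag{2}$$

In the notation of [3], $\theta$ is the distance between the states when the actions agree and is infinite otherwise. Further, $\Delta R(\theta)=G\theta$ and $\beta(\theta)=L\theta$. The resulting distance is $B(\theta)=\Lambda\theta$, where $\Lambda=G/(1-\gamma L)$. Conditions (1) and (2) coincide with those of [3] for deterministic dynamics and are weaker in general.

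The centers form a set $C\subseteq S$ with finitely many points in each bounded set, such that every state is within distance $h$ of a center. The resolution is $\epsilon=\Lambda h$. The value stored for $(c,a)$ is trained on states drawn from a distribution $\mu_{c,a}$. This can be any distribution on the states within distance $h$ of $c$.

**Definition 1 (weighted aggregation).** *A weighting assigns to each pair $(s,a)$ a probability distribution $w_a(s,\cdot)$ on $C$. Put*

$$(\mathcal AQ)(s,a)=\sum_{c}w_a(s,c)\int Q(x,a)\,\mu_{c,a}(dx).$$

*The learned function $\hat Q$ is the bounded fixed point of the $\gamma$-contraction $\mathcal{AT}$, and $\hat\pi$ is any policy that is greedy for $\hat Q$.*

By (1) and (2), $\mathcal T$ preserves the modulus $t\mapsto\Lambda t$, so $Q^*$ is $\Lambda$-Lipschitz. The contraction property gives

$$\|\hat Q-Q^*\|\le H\,\|\mathcal AQ^*-Q^*\|.\tag{3}$$

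If the weights move a state by $O(h)$ on average, the right side is $O(\epsilon H)$. Lemma 1 then gives the usual loss bound $O(\epsilon H^2)$.

### 3.2 Constructing the Weights

To handle the boundary of $S$, we assume a closed convex set $K$ and a number $\kappa$ with two properties:

- the closed ball of radius $2h$ around each point of $K$ lies in $S$;
- every state is within distance $\kappa h$ of $K$.

For $S=\mathbb R^d$ we can take $\kappa=0$. For a box with sides at least $4h$ we can take $\kappa=2\sqrt d$. Let $\Pi$ be the nearest-point projection onto $K$, which is 1-Lipschitz.

For each $(c,a)$ we store a *landmark* $m_{c,a}$. It must lie within distance $h$ of $c$ and within distance $(1-\gamma)h$ of the mean of $\mu_{c,a}$. The mean itself qualifies.

**Lemma 2.** *For each action $a$, every $z\in K$ is a convex combination $\sum_c\lambda_a(z,c)\,m_{c,a}$ over centers with $|c-z|\le3h$.*

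*Proof.* Otherwise there is a unit vector $u$ with $u\cdot(m_{c,a}-z)<0$ for all these centers. The state $z+2hu$ has a center $c$ within distance $h$. Then $|c-z|\le3h$ and $|m_{c,a}-z-2hu|\le2h$. The latter gives $u\cdot(m_{c,a}-z)\ge0$, a contradiction. $\square$

We take the coefficient vector of least Euclidean norm, which is a Borel function of $z$.

Fix $\nu\in(1,2)$. Below, $k,k_1,k_2,\dots$ are positive constants that depend only on $\nu$. Let $Z$ have the Student density

$$f(z)\propto\bigl(1+|z|^2/(kh)^2\bigr)^{-(d+\nu)/2},$$

where $k$ is fixed after Lemma 3. Equivalently, $Z/(kh)$ is a standard Gaussian vector divided by the square root of an independent $\chi^2_\nu$ variable. So the law of one coordinate does not depend on $d$. Since $\nu>1$, we also have $\mathbb E|Z|=O_\nu(\sqrt d\,h)$.

**Definition 2 (Student weights).** $\;w_a(s,c)=\mathbb E\,\lambda_a(\Pi(s+Z),c)$.

These weights do not use $G$ or $L$. With exact landmarks they do not use $\gamma$ either.

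### 3.3 Bounding the Loss

Changing the unit of length does not affect $\epsilon$, $L$ or $\kappa$, so in this subsection we take $kh=1/2$. Then $W=2Z_1$ has density $p(t)\propto(1+t^2)^{-(1+\nu)/2}$. For $\ell>0$ define

$$(MF)(\ell)=\int_0^\infty F(t)\,[p(t-\ell)-p(t+\ell)]\,dt .$$

The kernel is nonnegative and has mass at most 1. Our modulus is

$$\omega(t)=t+\varphi(t),\qquad \varphi(t)=\int_0^t(1+v)^{\nu-2}\,dv .$$

It is concave, with $\omega(0)=0$ and $1\le\omega'\le2$.

**Lemma 3.** *Let $\iota(t)=1/t$. For all $\ell>0$,*

$$(M\omega)(\ell)\le\omega(\ell)-\frac{k_1\ell}{(1+\ell)^2},\qquad (M\iota)(\ell)\le\frac{k_2\ell}{(1+\ell)^2}.$$

*Proof.* Extend $\omega$ and $\varphi$ to odd functions. Then $(M\omega)(\ell)=\mathbb E\,\omega(\ell+W)$. Since $W$ is symmetric and integrable,

$$\omega(\ell)-(M\omega)(\ell)=\tfrac12\mathbb E\,D(|W|),\qquad D(v)=2\varphi(\ell)-\varphi(\ell+v)-\varphi(\ell-v).$$

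For $0\le v\le\ell$, concavity gives $D(v)\ge0$. For $v\ge\ell$,

$$D(v)=2\varphi(\ell)-\int_{v-\ell}^{v+\ell}\varphi'\;\ge\;2\varphi(\ell)-\varphi(2\ell)\ge0 .$$

If $v\ge(1+2^{1/(2-\nu)})(1+\ell)$, then $\varphi'(v-\ell)\le\varphi'(\ell)/2$. As $\varphi(\ell)\ge\ell\varphi'(\ell)$, this gives

$$D(v)\ge\ell\varphi'(\ell)=\ell(1+\ell)^{\nu-2}.$$

The variable $|W|$ lies in this range with probability at least $k_3(1+\ell)^{-\nu}$. This proves the first inequality.

For the second, apply the mean value theorem to $y\mapsto(1+y)^{-(1+\nu)/2}$ between $(t-\ell)^2$ and $(t+\ell)^2$:

$$p(t-\ell)-p(t+\ell)\le k_4\,t\ell\,\bigl(1+(t-\ell)^2\bigr)^{-2}.$$

Dividing by $t$ and integrating gives $(M\iota)(\ell)\le k_5\ell$, which suffices for $\ell\le1$. For $\ell\ge1$, the same estimate bounds the contribution of $t\le\ell/2$ by $8k_4/\ell^2$. The range $t>\ell/2$ contributes at most $2/\ell$. $\square$

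We set $k=\sqrt{8k_2/k_1}$. In our units this means $32h^2k_2=k_1$.

**Lemma 4 (the weights preserve $\omega$).** *Let $e\ge0$ be a constant. If a bounded $Q$ has modulus $\omega+e$, then $\mathcal AQ$ has modulus $\omega+e+4(1-\gamma)h$.*

*Proof.* Fix $a$ and put $\delta=(1-\gamma)h$. For $z\in\mathbb R^d$, draw $c$ from $\lambda_a(\Pi z,\cdot)$ and then $X_z$ from $\mu_{c,a}$. By Lemma 2,

$$|X_z-\Pi z|\le4h,\qquad|\mathbb EX_z-\Pi z|\le\delta.\tag{4}$$

Put $g(z)=\mathbb E\,Q(X_z,a)$, so that $(\mathcal AQ)(s,a)=\mathbb E\,g(s+Z)$.

Let $|z-z'|=t>0$ and take $X_z,X_{z'}$ independent. By (4),

$$\mathbb E|X_z-X_{z'}|\le\sqrt{(t+2\delta)^2+32h^2}\le t+2\delta+16h^2/t .$$

By Jensen's inequality and $\omega'\le2$, the function $g$ has modulus

$$F(t)=\omega(t)+e+4\delta+32h^2/t .$$

Now take states $x,y$ at distance $\ell>0$. Let $z^*$ be the reflection of $z$ in their bisecting hyperplane, and let $P$ be the open half-space containing $x$. On $P$ we have $f(z^*-x)=f(z-y)\le f(z-x)=f(z^*-y)$. Therefore

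$$\mathbb E\,g(x+Z)-\mathbb E\,g(y+Z)=\int_P\bigl(g(z)-g(z^*)\bigr)\bigl(f(z-x)-f(z-y)\bigr)\,dz .$$

On $P$, the number $|z-z^*|$ is twice the signed distance from $z$ to the hyperplane. Twice this signed distance has the law of $\ell+W$ when $z=x+Z$, and of $-\ell+W$ when $z=y+Z$. So the integral is at most $(MF)(\ell)$ in absolute value. By Lemma 3 and the choice of $k$, we have $(MF)(\ell)\le\omega(\ell)+e+4\delta$. $\square$

**Theorem 1 (loss of Student weights).** *For all centers and training distributions as above, and every MDP satisfying (1) and (2), the loss of $\hat\pi$ is at most*

$$k_6\,(\sqrt d+\kappa)\,\frac{\epsilon}{1-\gamma}.$$

*Proof.* Put $L'=\max(L,(1+L)/2)$. Then $\omega(Lt)\le L'\omega(t)$. For $L\ge1$ this follows from concavity. For $L<1$ it follows from

$$\omega(t)-\omega(Lt)\ge(1-L)t\ge(1-L)\omega(t)/2 .$$

Also $1-\gamma L'\ge(1-\gamma L)/2$, so $\Lambda'=G/(1-\gamma L')$ is at most $2\Lambda$.

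Suppose $Q$ has modulus $\Lambda'(\omega+4h)$. By (1), (2) and Jensen's inequality, $\mathcal TQ$ has modulus

$$Gt+\gamma\Lambda'\bigl(\omega(Lt)+4h\bigr)\le\Lambda'\bigl(\omega(t)+4\gamma h\bigr).$$

By Lemma 4, $\mathcal{AT}Q$ again has modulus $\Lambda'(\omega+4h)$. Iterating from $Q=0$ shows that $\hat Q$ has this modulus, and hence so does $\mathcal T\hat Q$.

We have $\hat Q(s,a)=\mathbb E\,(\mathcal T\hat Q)(X_{s+Z},a)$. By (4), $\mathbb E|X_{s+Z}-s|\le(4+\kappa)h+\mathbb E|Z|$. Since $\omega(t)\le2t$,

$$\|\hat Q-\mathcal T\hat Q\|\le4\Lambda\bigl((6+\kappa)h+\mathbb E|Z|\bigr).$$

Lemma 1 completes the proof. $\square$

### 3.4 The Weighted SAGA Algorithm

Let $S$ be bounded. The algorithm has three stages.

1. Collect centers as SAGA does, until they cover $S$ at radius $h$.
2. Assign each training state to its nearest center. Let $m_{c,a}$ be the average of the states assigned to $c$ in which action $a$ was tried. Then fix the weights of Definition 2.
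3. On a transition $(s,a,s')$ with $s$ assigned to $c$, update
$$q(c,a)\leftarrow(1-\alpha)\,q(c,a)+\alpha\Bigl[R(s')+\gamma\max_{a'}\sum_{c'}w_{a'}(s',c')\,q(c',a')\Bigr].$$

Suppose the training pairs are drawn independently from a fixed distribution that gives every $(c,a)$ positive probability. By the bounded differences inequality, $O(H^2\log(2|C||A|/\delta))$ samples per pair make all landmarks valid with probability $1-\delta$.

Stage 3 is a stochastic approximation of a sup-norm contraction. It converges almost surely if each entry's step sizes satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ [5]. The limiting prediction $\sum_cw_a(s,c)q(c,a)$ is $\hat Q(s,a)$.

For a box of fixed dimension and a given small target loss, Theorem 1 permits a radius $h$ larger by a factor of order $H$ than the bound for quantization does. The number of centers then falls by a factor of order $H^d$.

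## 4 Worst-Case Domains

In this section $S=\mathbb R^2$, $C=\mathbb Z^2$, $h=1$ and $H\ge2$. Training takes place at the centers, so $\mu_{c,a}=\delta_c$. There are two actions, which share the weights $w$. We take $L=1$ and $G=1-\gamma$, so that $\epsilon=1$. Other values of $\epsilon$ follow by scaling the rewards.

Let $\mathcal L(w)$ be the supremum of the loss of $\hat\pi$ over *deterministic* MDPs satisfying (1) and (2). These MDPs satisfy the original conditions of [3]. We say that $w$ has *spread* $\sigma\ge1$ if

$$\sum_cw(s,c)\,|c-s|^2\le\sigma^2\quad\text{for all }s .$$

In that case (3) gives $\|\hat Q-Q^*\|\le\sigma H$.

### 4.1 Trapping the Greedy Policy

We first reduce lower bounds on $\mathcal L(w)$ to a problem without actions.

**Definition 3 (chain).** *Let $N=\lceil2H\rceil$. A chain of size $b\ge1$ consists of points $p_n$, unit vectors $u_n$ and 1-Lipschitz functions $\psi_n:\mathbb Z^2\to[-b,b]$, for $1\le n\le N$. Put $x_n(t)=p_n+tu_n$. Given $t_n$, draw $c$ from $w(x_n(t_n),\cdot)$ and set $t_{n+1}=\psi_n(c)$. The gap of the chain is*

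$$\Delta=(1-\gamma)\sum_{n=1}^N\gamma^{n-1}\bigl(\mathbb E[t_n\mid t_1=1]-\mathbb E[t_n\mid t_1=0]\bigr).$$

Since $1/4\le\gamma^H\le1/2$, the late stages carry a constant share of this sum:

$$(1-\gamma)\sum_{H\le n\le N}\gamma^{n-1}\ge\gamma^H-\gamma^{2H}\ge\tfrac3{16}.\tag{5}$$

**Lemma 5.** *Let $w$ have spread $\sigma$. For every $b\ge1$ there are $o_1,\dots,o_N\in\mathbb Z^2$ such that every chain of size $b$ with $|p_n-o_n|\le b$ for all $n$ satisfies*

$$\mathcal L(w)\ge H\Bigl(\frac{\gamma\Delta}{24\sigma}-\sigma-1\Bigr).$$

*Proof.* We may assume that the right side is positive. The action *go* will run the chain. The action *wait* will appear to lead to a better entrance to the chain, while in fact leaving the agent where it is.

*The entrance.* Let $F(s)=\sum_{c:\,c_1>0}w(s,c)$ and $j=\lceil2\sigma\rceil\le3\sigma$. Chebyshev's inequality gives $F(-j,\frac12)\le\frac14$ and $F(j,\frac12)\ge\frac34$. Divide the segment between these points into $4j$ equal steps. Some step, from $s_0$ to $s_1=s_0+(\frac12,0)$, satisfies $F(s_1)-F(s_0)\ge1/(24\sigma)$. Put

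$$v_n(t)=(1-\gamma)\sum_{i=n}^N\gamma^{i-n}\,\mathbb E[t_i\mid t_n=t],\qquad v_{N+1}=0,\qquad g_i=v_1(0)+F(s_i)\Delta .$$

All these numbers lie in $[-b,b]$, and $g_1-g_0\ge\Delta/(24\sigma)\ge1$.

*The rewards.* Let $o_n=(P(1-2^{-n}),0)$ for $0\le n\le N+1$, where $P$ is a large multiple of $2^{N+1}$ chosen below. Let $E$ be the union of the pieces

$$E_0=\{s_0,s_1\},\qquad E_n=x_n([-b,b])\quad(1\le n\le N),\qquad E_{N+1}=\{o_{N+1}\}.$$

Put $J=2b+1$. Define $R$ on $E$ by

$$R(s_0)=R(s_1)=g_0+1-\gamma g_1,\qquad R(x_n(t))=(1-\gamma)t-J\,\mathbf 1[n=1],\qquad R(o_{N+1})=(1-\gamma)\gamma^{-N}J .$$

Define 1-Lipschitz maps on $\mathbb Z^2$ by

$$f_0(c)=x_1(\mathbf 1[c_1>0]),\qquad f_n(c)=x_{n+1}(\psi_n(c))\quad(1\le n<N),\qquad f_N=f_{N+1}\equiv o_{N+1}.$$

*The intended values.* On $E$ put $\tilde Q(x,\mathrm{wait})=g_0+1$. For the other action put $\tilde Q(s_i,\mathrm{go})=g_i$, $\tilde Q(o_{N+1},\mathrm{go})=\gamma^{-N}J$ and

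$$\tilde Q(x_n(t),\mathrm{go})=\gamma^{-n}J+\sum_cw(x_n(t),c)\,v_{n+1}(\psi_n(c)).$$

Both $J-b$ and $g_1$ are at least $g_0+1$, so *go* maximizes $\tilde Q$ everywhere on $E$ except at $s_0$. Hence $\tilde U=R+\gamma\max_a\tilde Q(\cdot,a)$ takes the following values:

- $g_0+1$ at $s_1$;
- $v_1(t)$ at $x_1(t)$;
- $v_n(t)+\gamma^{1-n}J$ at $x_n(t)$, for $n\ge2$;
- $\gamma^{-N}J$ at $o_{N+1}$.

It follows that, for $x\in E_n$,

$$\tilde Q(x,\mathrm{wait})=\tilde U(s_1),\qquad\tilde Q(x,\mathrm{go})=\sum_cw(x,c)\,\tilde U(f_n(c)).\tag{6}$$

*The dynamics.* Choose $\Gamma$, depending only on $\gamma$ and $b$, that bounds $|\tilde U|$ and $H|R|$ on $E$. Choose $\rho$ with $2\Gamma\sigma^2/\rho^2\le(1-\gamma)/4$. Let $C_n$ be the set of centers within distance $\rho$ of $E_n$. Both $E_n$ and $C_n$ lie within $\rho'=\rho+2b+4\sigma$ of $o_n$.

Take $P$ so large that distinct points $o_n$ are at least $8\rho'$ apart and $R$ is $(1-\gamma)$-Lipschitz on $E$. This choice depends only on $\gamma$, $\sigma$ and $b$.

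Let *go* act as $f_n$ on $C_n$. For $c\in C_n$ and $c'\in C_m$ with $n\ne m$, the distance between the images is at most

$$\tfrac12|o_n-o_m|+2\rho'\le|o_n-o_m|-2\rho'\le|c-c'| .$$

So *go* is 1-Lipschitz on $\bigcup_nC_n$. By Kirszbraun's theorem [7], a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. We extend *go* and $R$ in this way, and truncate $R$ so that $H\|R\|\le\Gamma$.

Let *wait* send $s$ to $s_0+(\min(|s-s_0|,\frac12),0)$. This map is 1-Lipschitz, fixes $s_0$ and sends every center to $s_1$. The resulting MDP satisfies (1) and (2).

*The loss.* Let $U=R+\gamma\max_a\hat Q(\cdot,a)$, so $\|U\|\le\Gamma$. The pair $\hat Q,U$ satisfies (6) with the actual map *go* in place of $f_n$. These maps agree on $C_n$. For $x\in E_n$, the centers outside $C_n$ have total weight at most $\sigma^2/\rho^2$. Thus $e=\sup_{E\times A}|\hat Q-\tilde Q|$ satisfies

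$$e\le\gamma e+2\Gamma\sigma^2/\rho^2,$$

and so $e\le\frac14$. Therefore $\hat\pi$ waits at $s_0$ forever, and

$$V^{\hat\pi}(s_0)=H(g_0+1-\gamma g_1)=g_0-H\bigl(\gamma(g_1-g_0)-1\bigr).$$

On the other hand, $V^*(s_0)\ge\hat Q(s_0,\mathrm{wait})-\sigma H\ge g_0-\sigma H$. Subtracting proves the lemma. $\square$

### 4.2 Nearest-Center and Bilinear Weights

Both of these weightings have spread 1.

**Theorem 2.** *If $w$ puts all weight on a nearest center, then $\mathcal L(w)=\Theta(H^2)$ as $H\to\infty$.*

*Proof.* The upper bound follows from (3) and Lemma 1. For the lower bound, put $\ell_n=\sqrt{(n-1)^2+1}$ and $y_n=\sqrt{(n-1)^2+3/4}$, so that $n-1<y_n<n$. Take $b=N+1$ and

$$p_n=o_n+\bigl(\tfrac{n-y_n}2,\tfrac14\bigr),\qquad u_n=\bigl(y_n,\tfrac12\bigr)/\ell_n,\qquad\psi_n(c)=\min(|c-o_n|,b).$$

The unique nearest center to $x_n(0)$ is $o_n$. The unique nearest center to $x_n(\ell_n)$ is $o_n+(n,1)$. So the chain started at 0 stays at 0, while the chain started at 1 has $t_n=\ell_n\ge n-1$. By (5), $\Delta\ge3(H-1)/16$, and Lemma 5 applies. $\square$

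Bilinear interpolation corresponds to rounding the two coordinates independently, each to an adjacent integer and without bias. The total variance is at most $1/2$.

**Theorem 3.** *For bilinear interpolation, $\mathcal L(w)=\Theta(H^{3/2})$ as $H\to\infty$.*

*Proof.* Suppose $Q$ has modulus $\sqrt{t^2+H}$. The dynamics are deterministic, so $\mathcal TQ$ has modulus

$$(1-\gamma)t+\gamma\sqrt{t^2+H}\le\sqrt{t^2+H-1}.$$

Rounding two states independently adds at most 1 to their expected squared distance. Hence $\mathcal{AT}Q$ again has modulus $\sqrt{t^2+H}$. It follows that $\mathcal T\hat Q$ has modulus $\sqrt{t^2+H-1}$, and so $\|\hat Q-\mathcal T\hat Q\|\le\sqrt H$. Lemma 1 gives $\mathcal L(w)\le2H^{3/2}$.

For the lower bound, put $\alpha=1/(10\sqrt N)$ and $b=3N$. Take

$$p_n=o_n,\qquad u_n=(\sqrt{1-\alpha^2},\alpha),\qquad\psi_n(c)=\min(|c-o_n|,b).$$

The chain started at 0 stays at 0. The chain started at 1 never reaches the cap $b$, since $t_{n+1}\le t_n+\sqrt2$. It takes values in $\{0\}\cup[1,\infty)$, and it is a submartingale by Jensen's inequality.

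We have $\mathbb E\,t_n^2\le1+(n-1)/2\le N$, so $\Pr(t_n>2\sqrt N)\le1/4$. From any $t_n\ge1$, the first coordinate of $c-o_n$ is zero with probability at most $\alpha^2$. So $\Pr(t_n=0)\le N\alpha^2=1/100$. Thus $1\le t_n\le2\sqrt N$ with probability at least $1/2$.

For $t$ in this range, $t\alpha\le1/5$. Put $x=t\sqrt{1-\alpha^2}\ge t-t\alpha^2$. Jensen's inequality in the first coordinate gives

$$\mathbb E[t_{n+1}\mid t_n=t]\ge(1-t\alpha)x+t\alpha\sqrt{x^2+1}\ge x+\frac{\alpha}{1+\sqrt2}\ge t+\frac\alpha5 .$$

Therefore $\mathbb E\,t_n\ge n\alpha/10$. Since $N\le3H$, this is at least $\sqrt H/200$ for $n\ge H$. Now apply (5) and Lemma 5. $\square$

### 4.3 Arbitrary Weights with Bounded Second Moment

The next bound requires no symmetry, periodicity or unbiasedness of the weights. It rests on a function that is 1-Lipschitz on the grid but has slope greater than 1 along a long segment.

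**Lemma 6.** *Let $\sigma\ge1$, $\ell\ge300\sigma$, $\alpha=1/(10\ell)$ and $u=(1,\alpha)/\sqrt{1+\alpha^2}$. There is a continuous, piecewise polynomial $\Phi:\mathbb R^2\to[-8\sigma,8\sigma]$ such that $\Psi(z)=z_1+\alpha\Phi(z)$ has the following properties.*

1. *$\Psi$ is 1-Lipschitz on every translate of $\mathbb Z^2$.*
2. *The one-sided derivative $\partial_u\Psi$ is positive, and*
$$\log\partial_u\Psi(z)\ge\alpha^2\Bigl(\tfrac13-\mathbf 1[|z_2|\ge8\sigma]-330\sigma\,\mathbf 1[|z_1|\ge\ell]\Bigr).$$

*Proof.* For $|z_1|\le\ell$, let $\Phi$ be $z_2$ clipped to $[-8\sigma,8\sigma]$. Put $\Phi=8\sigma$ for $z_1\le-2\ell$ and $\Phi=-8\sigma$ for $z_1\ge2\ell$. Interpolate linearly in $z_1$ in between. Then $-160\sigma\alpha\le\partial_1\Phi\le0$ and $0\le\partial_2\Phi\le1$.

1. Take $z,z'$ in one translate, with $X=z_1'-z_1\ge0$ and $Y=|z_2'-z_2|$. The derivative bounds give
$$-Y\le(1-160\sigma\alpha^2)X-\alpha Y\le\Psi(z')-\Psi(z)\le X+\alpha Y .$$
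As $Y$ is an integer, $Y\le Y^2$. So if $X\le4\ell$,
$$(X+\alpha Y)^2\le X^2+(0.8+\alpha^2)Y^2\le X^2+Y^2 .$$
If $X>4\ell$, then $z_1\le-2\ell$ or $z_1'\ge2\ell$. In both cases $\Phi(z')\le\Phi(z)$, so $\Psi(z')-\Psi(z)\le X$.

2. We have $\partial_u\Psi=(1+\alpha\,\partial_1\Phi+\alpha^2\partial_2\Phi)/\sqrt{1+\alpha^2}$. If $|z_1|<\ell$ and $|z_2|<8\sigma$, this equals $\sqrt{1+\alpha^2}$, whose logarithm is at least $\alpha^2/3$. If only $|z_1|<\ell$ holds, the logarithm is at least $-\alpha^2/2$. In all cases it is at least
$$\log(1-160\sigma\alpha^2)-\alpha^2/2\ge-(320\sigma+\tfrac12)\alpha^2 .$$
These three bounds imply the claim. $\square$

**Theorem 4 (bounded second moments cost a power of the horizon).** *Let $\eta=1/(4.5\cdot10^7\sigma^3)$. Every weighting of spread $\sigma$, even one chosen with knowledge of $\gamma$, satisfies*

$$\mathcal L(w)\ge\frac{H^{1+\eta}}{256\,\sigma}-(\sigma+2)H .$$

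*Proof.* Apply Lemma 6 with $\ell_n=300\sigma^{3/2}\sqrt n$ to obtain $\alpha_n,u_n,\Phi_n,\Psi_n$. Note that $\alpha_n^2/5=\eta/n$. We first study a process with additive noise, and then imitate it by a chain.

*Additive noise.* Let $\xi_n$ be any independent, centered random vectors with $\mathbb E|\xi_n|^2\le\sigma^2$. For a starting value $y_1\in[0,1]$, put $z_n=y_nu_n+\xi_n$ and $y_{n+1}=\Psi_n(z_n)$. Then

$$y_{n+1}=\frac{y_n}{\sqrt{1+\alpha_n^2}}+\xi_{n,1}+\alpha_n\Phi_n(z_n).$$

Unrolling this recursion gives deterministic coefficients in $(0,1]$. So, in the $L^2$ norm,

$$\|y_n\|_2\le1+\sigma\sqrt n+8\sigma\sum_{i<n}\alpha_i\le3\sigma\sqrt n .\tag{7}$$

Hence $\|z_{n,1}\|_2\le4\sigma\sqrt n$ and $\|z_{n,2}\|_2\le2\sigma$. Lemma 6 and Chebyshev's inequality give

$$\mathbb E\log\partial_{u_n}\Psi_n(z_n)\ge\alpha_n^2\Bigl(\frac13-\frac1{16}-\frac{330\cdot16}{300^2}\Bigr)\ge\frac\eta n .$$

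For fixed noise, each map $y_n\mapsto y_{n+1}$ is continuous, increasing and piecewise smooth. The right derivative of $y_n$ with respect to $y_1$ is therefore $\prod_{i<n}\partial_{u_i}\Psi_i(z_i)$. By Jensen's inequality, its expectation is at least $\exp(\eta\sum_{i<n}1/i)\ge n^\eta$. Integrating over $y_1$ gives

$$\mathbb E[y_n\mid y_1=1]-\mathbb E[y_n\mid y_1=0]\ge n^\eta.\tag{8}$$

*Clipping.* Let $b_0=72\sigma^2N^2$. Let $\bar\Psi_n$ be $\Psi_n$ clipped to $[-b_0,b_0]$, and let $\bar y_n$ be the process that uses $\bar\Psi_n$ with the same noise. Put $Y=\max_{n\le N}|y_n|$. The two processes agree unless $Y>b_0$, and (7) gives $\mathbb EY^2\le9\sigma^2N^2$. Therefore

$$\mathbb E|\bar y_n-y_n|\le2\,\mathbb EY^2/b_0\le\tfrac14 .\tag{9}$$

*A random chain.* Put $D=16Nb_0^2$ and $b=2D$, and take the points $o_n$ from Lemma 5. Draw $x$ uniformly from the square $o_n+[0,D]^2$ and then $c$ from $w(x,\cdot)$. Let $m_n=\mathbb E(c-x)$, and give $\xi_n$ the law of $c-x-m_n$. This noise is centered and has $\mathbb E|\xi_n|^2\le\sigma^2$.

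Choose the points $p_n$ independently and uniformly from these squares, and set

$$\psi_n(c)=\bar\Psi_n(c-p_n-m_n).$$

By Lemma 6, every outcome is a chain to which Lemma 5 applies.

Consider the process $t_n$ with the randomness of the points $p_n$ included. The history $t_1,\dots,t_n$ is independent of $p_n$. Given this history, $x=p_n+t_nu_n$ is uniform on a copy of the $n$-th square shifted by at most $b_0$, and

$$t_{n+1}=\bar\Psi_n\bigl(t_nu_n+(c-x-m_n)\bigr).$$

The conditional law of $c-x-m_n$ is thus within total variation distance $2b_0/D$ of the law of $\xi_n$. So $t_n$ and $\bar y_n$ can be coupled to agree for all $n\le N$, except with probability $2Nb_0/D$. For either starting value,

$$|\mathbb E\,t_n-\mathbb E\,\bar y_n|\le4Nb_0^2/D=\tfrac14 .\tag{10}$$

By (5) and (8)–(10), the expected gap of the random chain is at least $\frac3{16}H^\eta-1$. Some choice of the points $p_n$ attains at least this gap. Lemma 5 and $\gamma\ge1/2$ give the stated bound. $\square$

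**Corollary 1 (the threshold is the second moment).** *Let $p>0$. There is a weighting with $\sup_s\sum_cw(s,c)|c-s|^p<\infty$ and $\mathcal L(w)=O(H)$ if and only if $p<2$.*

*Proof.* For $p\ge2$, use Theorem 4. For $p<2$, take Student weights with $\max(1,p)<\nu<2$ and $m_{c,a}=c$. They move a state by at most $|Z|+3$, and $\mathbb E|Z|^p$ is finite. Theorem 1 bounds the loss. $\square$

### 4.4 A Domain That Is Hard for Every Method

Finally, the order $\epsilon H$ cannot be improved on the class of Theorem 1, even by a learner that uses no weights at all.

**Theorem 5.** *For every $\delta>0$ there are two MDPs satisfying (1) and (2), with the same reward function and the same transitions from all centers, such that every policy $\pi:S\to A$ has loss at least $H/2-\delta$ in one of them.*

*Proof.* Let $s_0=(0,\frac12)$, write $t=|s-s_0|$, and put $R(s)=(1-\gamma)\min(t,b)$ for a large $b$. The first action sends $s$ to $s_0+(\max(t-\frac12,0),0)$. The second does the same, except that for $t<\frac12$ it jumps to $s_0+(b,0)$ with probability $(\frac12-t)/b$.

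Each transition law depends only on $t$. It is 1-Lipschitz in the transport distance on both $[0,\frac12]$ and $[\frac12,\infty)$. So (2) holds, and (1) follows.

The two actions agree at all centers. The second MDP is obtained by exchanging their names. In one of the two MDPs, $\pi$ stays at $s_0$ forever and earns 0.

A jump earns at least $(1-\gamma)\sum_{i\ge0}\gamma^i(b-i/2)\ge b-H/2$. Repeating the other action until the jump occurs therefore gives

$$V^*(s_0)\ge\frac{b-H/2}{2b(1-\gamma)+\gamma},$$

which tends to $H/2$ as $b\to\infty$. $\square$

## 5 Conclusions

We determined how much a weighted variant of SAGA can gain from its weights when the expert's distance is Euclidean. Student weights of infinite variance give the greedy policy the optimal loss $O(\epsilon/(1-\gamma))$, with the ordinary backup and any training distribution. On the planar grid, nearest-center aggregation loses an extra factor $H$ and bilinear interpolation an extra factor $\sqrt H$. Every weighting with bounded second moment loses some power of $H$. This includes Gaussian kernels of fixed bandwidth and averages over a fixed number of neighbours.

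These results have limitations. They are worst-case statements for long horizons, the constants were not optimized, and no experiments were run. The lower bounds concern training at the centers of a grid, and the exponent in Theorem 4 is very small. Student weights are also not local, so an exact prediction may involve every stored value.

Open questions include the best exponent for a given spread $\sigma$, whether the factor $\sqrt d$ in Theorem 1 is needed, and which other expert distances admit weights with loss $O(\epsilon H)$.
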